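# Equilibrium Selection in the Reception Capacity Game: Tight Gaps and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the reception capacity game of Dinitz and Ephraim, each node of a radio network decides whether to broadcast. Up to scaling, a broadcaster earns one unit for each neighbor that hears it and pays a price $\theta$ for each neighbor it has. Dinitz and Ephraim proved that the worst-case prices of anarchy and stability are both $\Theta(\sqrt n)$. We ask whether, on a given network, it matters which equilibrium is reached.

For prices in $[1/3,2/3]$, we determine how large the ratio between the throughputs of the best and the worst coarse correlated equilibrium can be. Over $n$-node networks it is $\Theta(\sqrt n)$ at a fixed price, $\Theta(n^{1/3})$ in expectation under independent uniform prices, and $\Theta(\log n)$ in expectation under one common uniform price. The upper bounds come from a covering linear program that predicts the throughput of every equilibrium within these factors.

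For a common price, this prediction is essentially the best that can be computed. Approximating the best or the worst equilibrium throughput within $n^{1/2-\gamma}$ is NP-hard at every fixed rational price in this range, for every $\gamma>0$. Approximating either within a small constant times $\log n$ is NP-hard even if the algorithm may choose the price.

## 1 Introduction

The *reception capacity* of a radio network is the largest number of nodes that can receive a message in one round. Dinitz and Ephraim [8] introduced this quantity and asked how much of it self-interested transmitters achieve. They showed that every coarse correlated equilibrium of a natural broadcasting game achieves an $\Omega(1/\sqrt n)$ fraction of it. They also gave a network on which every equilibrium achieves only an $O(1/\sqrt n)$ fraction.

So the best and the worst equilibrium have the same worst case. This does not tell us whether they are alike on any particular network. Suppose that the transmitters run learning algorithms and settle at a poor throughput. Perhaps they were unlucky, and another starting point or a mediator's advice would have led them to a far better equilibrium. Or perhaps every equilibrium of this network is poor, and only a change of incentives can help. Which is it, and can one tell from the graph?

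We show that the answer depends on how the payoffs are chosen. If the network is tailored to the exact payoffs, two of its equilibria can differ by the whole factor $\sqrt n$, and their throughput is hard to predict. This is a fragile phenomenon. On every network, for most values of a common price in the range we study, all equilibria have the same throughput up to a logarithmic factor, and a linear program gives that throughput.

It matters that the price is common. Drawing each player's price independently, as is customary in smoothed analysis, only lowers the exponent from $1/2$ to $1/3$.

### 1.1 Modeling

A *network* is an undirected graph $G=(V,E)$ with $n$ nodes, none of them isolated. Node $i$ has neighborhood $N(i)$ and degree $d_i$. In a profile $s\in\{0,1\}^V$, node $i$ broadcasts if $s_i=1$ and is silent otherwise. A node *receives* if it is silent and exactly one of its neighbors broadcasts. Let $r_i(s)$ be the number of nodes that receive from $i$.

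In [8], a broadcaster gains $c$ for each neighbor that receives and loses $d$ for each neighbor that does not. Dividing by $c+d$ leaves a single parameter $\theta=d/(c+d)$, which we allow to vary between players.

**Definition 1.** The *reception capacity game* with prices $\theta=(\theta_i)_{i\in V}$ has utilities $u_i(s)=r_i(s)-\theta_i d_i s_i$.

A scalar $\theta$ denotes a price common to all players. Throughout, prices in the game lie in $I=[1/3,2/3]$. This corresponds to $1/2\le c/d\le 2$ and includes the basic case $c=d$.

A distribution $p$ over profiles is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE) if no player gains more than $\epsilon$ in expectation by always broadcasting or by always staying silent. A CCE is a $0$-CCE. Every pure or mixed Nash equilibrium is a CCE, and no-regret learning approaches the set of CCE [4]. The *throughput* of $p$ is $R(p)=\mathbb E_{s\sim p}\sum_i r_i(s)$.

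**Definition 2.** Let $R^+(G,\theta)$ and $R^-(G,\theta)$ be the largest and the smallest throughput of a CCE. The *equilibrium gap* is $\Gamma(G,\theta)=R^+/R^-$.

Thus $\Gamma$ is the price of anarchy of an instance divided by its price of stability. When prices are random, the network is fixed first. The prices are then drawn and made public, and the equilibria may depend on them arbitrarily.

## 2 Our Results

### 2.1 Throughput and the Equilibrium Gap

For $\theta\in[0,1]^V$, define

$$M(\theta)=\min\Big\{\sum_{j\in V}y_j\ :\ y\in[0,1]^V,\ \ \sum_{j\in N(i)}y_j\ge(1-\theta_i)d_i\ \text{ for all } i\Big\}.$$

This is the fractional size of a smallest *monopoly*, a set containing a prescribed share of every neighborhood. Our first theorem says that it governs all equilibria.

**Theorem 1.** *For every network there is a function $\kappa:I\to(0,\infty)$, with average value at most $3\ln(18n)$, such that every CCE $p$ at a common price $\theta\in I$ satisfies*

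$$\tfrac18M(\theta)\le R(p)\le4\kappa(\theta)M(\theta).$$

By Markov's inequality, for 99% of common prices in $I$, all equilibria have throughput within a factor $O(\log n)$ of $M(\theta)$. Our main result determines the gap under three ways of choosing prices.

**Theorem 2.** *Every $n$-node network satisfies the following bounds.*

1. *At any fixed common price $\theta\in I$, we have $\Gamma=O(\sqrt n)$.*
2. *If the prices $\theta_i$ are independent and uniform in $I$, then $\mathbb E\,\Gamma=O(n^{1/3})$.*
3. *If a common price is uniform in $I$, then $\mathbb E\,\Gamma=O(\log n)$.*

*Each bound is attained up to a constant factor for infinitely many $n$, already by pure Nash equilibria. In part 1 this holds for each $\theta\in I$. In part 3, a single network has gap $\Omega(\log n)$ at all $\theta\in I$.*

Theorem 1 and the upper bounds of Theorem 2 also hold for all $\epsilon$-CCE with $\epsilon\le1/(100\sqrt n)$. We prove them in Section 3 and give the matching networks in Section 4.

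### 2.2 Approximability

We next ask whether anything computable predicts throughput better than $M$. Here a $\rho$-approximation of $R$ is a number in $[R/\rho,R]$.

**Theorem 3.** *Fix a rational common price $\theta\in I$. Both $R^+$ and $R^-$ can be approximated within $O(\sqrt n)$ in polynomial time. For every $\gamma>0$, approximating either within $n^{1/2-\gamma}$ is NP-hard.*

**Theorem 4.** *Given a network, one can find in polynomial time a rational common price $\theta\in I$ and an $O(\log n)$-approximation of both $R^+$ and $R^-$ at that price. For some $\gamma>0$, approximating either within $\gamma\log n$ is NP-hard, even if the algorithm may choose the common price in $I$.*

The hardness results, proved in Section 5, also apply to the best and the worst mixed Nash equilibrium. This is because our Yes-instances are witnessed by pure equilibria, while our bounds for No-instances hold for every CCE.

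### 2.3 Related Work

**Capacity games.** The game comes from [8], which builds on games for unicast capacity [1, 2, 7]. The analysis in [8] shows that the nodes which are often busy form a constant share of every neighborhood. Lemma 6 below is a fractional form of that argument. The upper bound on throughput in [8] concerns one family of graphs, whereas we need one for every graph.

Monopolies, and square-root lower bounds on their size, go back to Linial, Peleg, Rabinovich and Saks [11]; see also [6]. Lemma 5 is this counting argument in fractional form.

**Generic parameters.** Comparing an equilibrium with a benchmark at a shifted parameter is resource augmentation, as used by Roughgarden and Tardos [14]. Young [16] for paging, and Friedman [10] for selfish routing, turned such comparisons into guarantees for most parameter values. Theorem 1 follows their plan. Independent perturbations are the setting of smoothed analysis [15], and our variance estimate uses the standard self-bounding method [5].

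**Optimal equilibria.** Optimizing over correlated and coarse correlated equilibria is known to be hard in many succinct games [3, 13]. Our reductions give approximation thresholds for this particular game, starting from theorems of Zuckerman [17] and of Dinur and Steurer [9]. Lemma 12 combines the symmetrized label cover game described in [9] with complementary-set gadgets of the kind used for set cover [12]. We make no new claim about approximating the reception capacity itself.

### 2.4 Notation

For $W\subseteq V$, write $\operatorname{vol}(W)=\sum_{i\in W}d_i$. Let $m=\operatorname{vol}(V)\ge n$, and let $\Delta$ be the maximum degree. Since silence earns zero, every $\epsilon$-CCE satisfies

$$\mathbb E\,r_i\ge\theta_id_i\Pr[s_i=1]-\epsilon\qquad\text{for all }i.\tag{1}$$

## 3 Throughput at Equilibrium

We begin with elementary bounds on $M$, which is nonincreasing in each price.

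**Lemma 5.** *For $\eta\in[0,2/3]^V$, we have $\max(\Delta,\sqrt m)/3\le M(\eta)\le n$.*

*Proof.* The all-ones vector is feasible, so $M\le n$. Let $y$ be optimal. Constraint $i$ gives $d_i/3\le M$. Summing all constraints gives $m/3\le\sum_jd_jy_j\le\Delta M\le3M^2$. ∎

For the rest of this section, $p$ is an $\epsilon$-CCE at prices $\theta\in I^V$, with $\epsilon\le1/(100\sqrt n)$, and $R=R(p)$. By Lemma 5,

$$\epsilon n\le0.03\,M(\eta)\qquad\text{for all }\eta\in[0,2/3]^V.\tag{2}$$

### 3.1 Lower Bound on Throughput

**Lemma 6.** $R\ge M(\theta)/8$.

*Proof.* Call a node *busy* if it or one of its neighbors broadcasts, and *idle* otherwise. Let $y_j$ be the probability that $j$ is busy, and let $a_i(s)$ count the idle neighbors of $i$.

By always broadcasting, $i$ gains $\mathbb E[(1-s_i)(a_i-\theta_id_i)]$, which is at most $\epsilon$. Since $a_i=0$ whenever $s_i=1$, it follows that $\mathbb E\,a_i\le\theta_id_i+\epsilon$. Equivalently,

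$$\sum_{j\in N(i)}y_j\ge(1-\theta_i)d_i-\epsilon.$$

Each constraint can be repaired within $[0,1]^V$ by adding total weight at most $\epsilon$. Hence $M(\theta)\le\sum_jy_j+\epsilon n$.

A broadcaster $i$ makes at most $d_i+1\le2d_i$ nodes busy. By (1) and $\theta_i\ge1/3$,

$$\sum_jy_j\le2\sum_id_i\Pr[s_i=1]\le6(R+\epsilon n).$$

So $M(\theta)\le6R+7\epsilon n$, and (2) finishes the proof. ∎

Since $R\le n$, Lemmas 5 and 6 give $\Gamma\le24\sqrt n$, the upper bound in Theorem 2(1). (This bound is also implicit in [8].) They also show that $M(\theta)/8$ is the approximation claimed in Theorem 3.

### 3.2 Upper Bound on Throughput

Throughput is bounded above by the same program at slightly lower prices. We allow an exceptional set $W$ of players whose prices are not lowered.

**Lemma 7.** *Let $\delta>0$, $W\subseteq V$ and $\eta\in[0,2/3]^V$, with $\eta_i\le\theta_i-\delta$ for all $i\notin W$. Then*

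$$R\le\frac{2M(\eta)}{\delta}+\operatorname{vol}(W).$$

*Proof.* Let $y$ be optimal for $M(\eta)$. Fix a profile, and let $D_i$ be the set of nodes that receive from $i$. For a broadcaster $i$, constraint $i$ and $y\le1$ give

$$(1-\eta_i)d_i\le\sum_{j\in D_i}y_j+(d_i-r_i).$$

If also $i\notin W$, then

$$u_i+\delta r_i\le r_i-(\theta_i-\delta)d_i\le r_i-\eta_id_i\le\sum_{j\in D_i}y_j.$$

Silent players have $u_i=r_i=0$, and the sets $D_i$ are disjoint. Thus $\sum_{i\notin W}(u_i+\delta r_i)\le M(\eta)$ in every profile. Taking expectations and using (1) and (2),

$$\delta\sum_{i\notin W}\mathbb E\,r_i\le M(\eta)+\epsilon n\le2M(\eta).$$

Players in $W$ account for at most $\operatorname{vol}(W)$ receptions. ∎

### 3.3 A Common Price

By Lemmas 6 and 7, a large gap at $\theta$ forces $M$ to fall quickly just below $\theta$. Since $M$ stays between $\sqrt n/3$ and $n$, this cannot happen often.

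*Proof of Theorem 1.* The lower bound is Lemma 6. Define

$$Z(\theta)=\int_0^\theta\frac{d\eta}{M(\eta)^2},\qquad\kappa(\theta)=\frac1{M(\theta)^2Z(\theta)}.$$

For $0\le\eta<\theta$, monotonicity and Lemma 7 with $W=\emptyset$ give

$$\frac1{M(\eta)}\le\min\Big\{\frac1{M(\theta)},\ \frac2{R\,(\theta-\eta)}\Big\}.$$

For $a,b>0$ we have $\int_0^\infty\min(a,b/x)^2\,dx=2ab$. Therefore $Z(\theta)\le4/(M(\theta)R)$, which says that $R\le4\kappa(\theta)M(\theta)$.

The function $\ln Z$ is Lipschitz on $I$, with derivative $\kappa$ almost everywhere. Lemma 5 gives $Z(2/3)\le6/n$ and $Z(1/3)\ge1/(3n^2)$. Hence $\int_I\kappa\le\ln(18n)$, and $I$ has length $1/3$. ∎

In particular $\mathbb E\,\Gamma\le96\ln(18n)$, the upper bound in Theorem 2(3).

### 3.4 Independent Prices

With independent prices, we can lower almost all prices without changing their joint distribution. To exploit this, we need to know that two samples of $M$ are comparable, however they are coupled.

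**Lemma 8.** *Let $\theta$ and $\theta'$ each be uniform in $I^V$, with an arbitrary joint distribution. Then $\mathbb E[M(\theta')/M(\theta)]\le15$.*

*Proof.* Write $M=M(\theta)$, $M'=M(\theta')$ and $\bar M=\mathbb E M$. Let $M_i$ be the optimum after deleting constraint $i$, attained at $y^{(i)}$. Then $M_i$ does not depend on $\theta_i$. Setting $y^{(i)}$ to one on $N(i)$ shows that $0\le M-M_i\le\Delta$.

Consider the vector with coordinates

$$y_j=\min\Big\{1,\ \frac1{n-1}\sum_iy^{(i)}_j\Big\}.$$

For each $k$, it dominates the average of the vectors $y^{(i)}$ with $i\ne k$, so it satisfies constraint $k$. Thus $(n-1)M\le\sum_iM_i$, that is, $\sum_i(M-M_i)\le M$.

The Efron–Stein inequality [5, Theorem 3.1] states that $\operatorname{Var}M\le\sum_i\mathbb E(M-M_i)^2$ whenever the coordinates are independent and $M_i$ does not depend on the $i$th one. So $\operatorname{Var}M\le\Delta\bar M$.

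It follows that $\mathbb E(M'-M)^2\le4\Delta\bar M$, and by Chebyshev's inequality that $\Pr[M<\bar M/2]\le4\Delta/\bar M$. Since $M\ge\Delta/3$ always,

$$\mathbb E\,M^{-2}\le\frac4{\bar M^2}+\frac{4\Delta}{\bar M}\cdot\frac9{\Delta^2}\le\frac{48}{\Delta\bar M}.$$

By Cauchy–Schwarz, $\mathbb E[M'/M]=1+\mathbb E[(M'-M)/M]\le1+\sqrt{192}<15$. ∎

*Proof of the upper bound in Theorem 2(2).* Let $\delta=m^{-1/4}/3$ and $W=\{i:\theta_i<1/3+\delta\}$. Shift the prices cyclically within $I$ by setting $\theta'_i=\theta_i-\delta$ for $i\notin W$ and $\theta'_i=\theta_i-\delta+1/3$ for $i\in W$.

Then $\theta'$ is uniform in $I^V$, and $\mathbb E\operatorname{vol}(W)=3\delta m$. Lemma 7 with $\eta=\theta'$, followed by Lemmas 5 and 8, gives

$$\mathbb E\frac{R^+}{M(\theta)}\le\frac2\delta\,\mathbb E\frac{M(\theta')}{M(\theta)}+\frac{3\,\mathbb E\operatorname{vol}(W)}{\sqrt m}\le\frac{30}\delta+9\delta\sqrt m=93\,m^{1/4}.$$

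This is at most $93n^{1/3}$ if $m\le n^{4/3}$. If $m>n^{4/3}$, then Lemma 5 gives $R^+/M(\theta)\le3n/\sqrt m\le3n^{1/3}$ for all prices. In both cases Lemma 6 completes the proof. ∎

## 4 Networks with a Large Gap

### 4.1 Sender Systems

Every node of a network is a player, which makes examples awkward to analyze. We first show that we may prescribe who plays.

A *sender system* has a nonempty set of senders and a separate set of receivers. Sender $i$ has a set $N_i$ of receivers and an integer *nominal degree* $b_i\ge\max(1,|N_i|)$. Only senders play. A broadcasting sender *reaches* the members of $N_i$ that belong to no other broadcaster's set. It earns the number it reaches, minus its *cost* $\theta_ib_i$. Throughput is the expected number of receivers reached.

Let $B=\sum_ib_i$. Let $H$ be the maximum of all nominal degrees and of the number of senders sharing any one receiver. Put $z=3H+\lceil3\sqrt B\rceil$.

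**Lemma 9.** *Every sender system can be turned into a network, in time polynomial in its size and $B$. The network consists of the senders, the receivers in $\bigcup_iN_i$, and $5z+1$ further nodes. For all prices in $I$, its CCE correspond bijectively to those of the system, and so do its pure Nash equilibria. The correspondence increases throughput by between $4z$ and $5z$.*

*Proof.* Join each sender $i$ to $N_i$. Add a clique $Q$ of size $z$, and a hub $h$ adjacent to all of $Q$ and to $4z$ new leaves. Give sender $i$ exactly $b_i-|N_i|$ neighbors in $Q$. Give a receiver with $a$ senders exactly $3a$ neighbors in $Q$.

Assign these last two kinds of edges to the nodes of $Q$ in cyclic order. No node needs more than $z$ of them, so there are no parallel edges. There are at most $3B$ of them in total, so each node of $Q$ gets at most $\sqrt B+1<z/2$.

Consider a CCE in which $h$ is silent with probability $\rho$. A leaf can only be heard by $h$. So by (1), the expected number of broadcasting leaves is at most $3\rho$. By always broadcasting, $h$ would gain at least

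$$\rho\Big(4z-\frac23\cdot5z\Big)-3\rho=\rho\Big(\frac{2z}3-3\Big).$$

Since $z\ge6$, this forces $\rho=0$.

When $h$ broadcasts, no other node can be heard in $Q\cup\{h\}$. Each leaf, receiver and clique node has fewer than a third of its neighbors outside that set. Such a node loses whenever it broadcasts, so by (1) it is always silent. The senders then have exactly their utilities in the system, under either action.

Conversely, extend an equilibrium of the system by letting $h$ broadcast and keeping the leaves, receivers and clique nodes silent. The hub earns at least $2z/3$, and each of those silent nodes would lose by broadcasting. So the extension is an equilibrium. The extra receptions occur at all the leaves and at some nodes of $Q$. ∎

### 4.2 Fixed and Independent Prices

*Proof of the lower bounds in Theorem 2(1) and (2).* Let $q\ge3$. A *cell* has $q$ receivers, one *blocker*, and one or more *candidates*. The blocker has nominal degree $1$, and its set is a single receiver of the cell. Each candidate's set is the whole cell.

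If every candidate has cost at least $q-1$, then the blocker broadcasting alone is an equilibrium of the cell, with throughput $1$. If some candidate has cost at most $q$, then that candidate broadcasting alone is an equilibrium, with throughput $q$.

For a fixed price $\theta$, take $q$ disjoint cells, each with one candidate of nominal degree $\lceil(q-1)/\theta\rceil$. Its cost lies in $[q-1,q)$. Lemma 9 applies with $z=O(q)$ and $n=\Theta(q^2)$. The resulting network has pure equilibria of throughput $O(q)$ and at least $q^2$.

For independent prices, take $q^2$ cells, each with $q$ candidates of nominal degree $3(q-1)$. Now $z=O(q^2)$ and $n=\Theta(q^3)$. Every candidate has cost at least $q-1$, so there is always a pure equilibrium of throughput $O(q^2)$.

A candidate has cost at most $q$ with probability $1/(q-1)$. Each cell therefore contains such a candidate with probability at least $1-1/e$. Use one in each cell where it exists, and the blocker elsewhere. This pure equilibrium has expected throughput $\Omega(q^3)$, so $\mathbb E\,\Gamma=\Omega(q)=\Omega(n^{1/3})$. ∎

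### 4.3 All Common Prices at Once

The next construction will also be used for hardness, so we describe it for a general set system. Fix an integer $L\ge1$, and let $\Lambda=\operatorname{lcm}(1,\dots,2L+1)$. By Chebyshev's estimate, $\Lambda=2^{O(L)}$.

A *base* is a universe $U$ with sets $N_i\subseteq U$ and weights $w_i\ge|N_i|$, where $|U|$ and all $w_i$ are positive multiples of $\Lambda$. An *exact cover* is a subfamily that partitions $U$ and whose members satisfy $w_i=|N_i|$.

For $L\le k\le2L+1$, *rung $k$* is the following sender system.

- Its receivers form $k$ disjoint copies of $U$, called *pieces* $1,\dots,k$.
- Piece $j$ has a sender for each $N_i$, with nominal degree $3Lw_i/j$.
- One further sender, the *leader*, has all $k|U|$ receivers and nominal degree $3L|U|$.

Let $B_0$ be the total nominal degree of rung $2L+1$, and let $C=2^{L+2}B_0$. Take $c_k=2^{2L+1-k}C$ disjoint copies of rung $k$, for every $k$, and apply Lemma 9. We call the resulting network the *ladder*. The *leaderless ladder* is built in the same way, with the same $c_k$, but without the leaders.

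In both versions $B\le C^2$ and $H\le C$. Hence $z\le6C$ and $n=O(C^2)$. For a common price $\theta\in I$, write

$$\tau=3L\theta,\qquad t=\lceil\tau\rceil\in[L,2L],\qquad T=c_t|U|.$$

A sender in piece $j$ has cost $(\tau/j)w_i$, and a leader has cost $\tau|U|$. Lemma 9 adds at most $30C\le30T/L$ to the throughput, since $|U|\ge L$.

**Lemma 10.** *The following hold at every common price $\theta\in I$.*

1. *The ladder has a pure Nash equilibrium of throughput at least $LT$.*
2. *If the base has an exact cover, both ladders have a pure Nash equilibrium of throughput between $T$ and $34T$.*

*Proof.* Senders in pieces $j<t$, and leaders of rungs $k<t$, lose whenever they broadcast.

For part 1, let exactly the leaders of rungs $k\ge t$ broadcast. Each reaches $k|U|\ge\tau|U|$ receivers, and no other sender in its rung could reach any. The copies of rung $t$ alone contribute $tT\ge LT$.

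For part 2, let the exact cover broadcast in every piece $j\ge t$, and let everyone else be silent. Each broadcaster earns $(1-\tau/j)w_i\ge0$. The other senders of these pieces could reach nobody. A leader could reach at most $(t-1)|U|$ receivers, which is less than its cost. So this is an equilibrium. Its throughput in the system is $\sum_{k\ge t}c_k(k-t+1)|U|$, which lies between $T$ and $T\sum_{a\ge0}(a+1)2^{-a}=4T$. ∎

*Proof of the lower bound in Theorem 2(3).* Take the base whose only set is $U$, with $|U|=w_1=\Lambda$. Its ladder has $n=2^{O(L)}$ nodes. By Lemma 10, its gap is at least $L/34=\Omega(\log n)$ at every $\theta\in I$. ∎

## 5 Hardness of Approximation

### 5.1 A Fixed Price

We use the gap form of Zuckerman's theorem [17]. For every $\gamma>0$, given a graph $F$ on $q$ vertices and an integer $k\le q$, it is NP-hard to distinguish $\alpha(F)\ge k$ from $\alpha(F)\le k/q^{1-\gamma}$. Here $\alpha$ is the independence number.

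*Proof of Theorem 3.* The algorithm was given in Section 3.1. For hardness, we may assume that $\gamma<1/2$ and that $q$ is large. Let $g\ge2q$ be an integer.

Create one *vertex sender* for each vertex of $F$. For each edge, create a receiver shared by its two ends. Add private receivers until every sender has $2g$ receivers. Give each sender nominal degree $\lceil(2g-1)/\theta\rceil$, so that its cost lies in $[2g-1,2g)$. Every maximal independent set of $F$ is then a pure equilibrium.

In an arbitrary CCE, let $S$ be the set of broadcasting vertex senders, and let $e(S)$ count the edges inside it. The total utility of $S$ is at most $|S|-2e(S)$. So (1) gives $\mathbb E[2e(S)]\le\mathbb E|S|$. Turán's theorem gives $|S|^2\le\alpha(F)(|S|+2e(S))$. Taking expectations and using $(\mathbb E|S|)^2\le\mathbb E|S|^2$, we obtain

$$\mathbb E|S|\le2\alpha(F).\tag{3}$$

This argument remains valid if further senders are added.

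*The best equilibrium.* Take $g=2q$ and apply Lemma 9, with $z=O(q)$ and $n=\Theta(q^2)$. A maximum independent set and (3) show that $R^+=\Theta(q\,\alpha(F))$. The two cases are separated by a factor $\Omega(n^{(1-\gamma)/2})$.

*The worst equilibrium.* Take $g=q^a$, where $a=\lceil1/\gamma\rceil$. Add $g$ new senders with $2g$ receivers each. A new sender shares one formerly private receiver with each vertex sender, and its other receivers are its own. Distinct new senders use distinct receivers. Their nominal degree is $\lceil(2g-k)/\theta\rceil\ge2g$, so their cost lies in $[2g-k,2g-k+1)$. Now $z=O(g)$ and $n=\Theta(g^2)$.

If $\alpha(F)\ge k$, let only a maximum independent set broadcast. A new sender could reach at most $2g-k$ receivers, so this is still an equilibrium. Thus $R^-=O(gq)$.

If $\alpha(F)\le k/q^{1-\gamma}$, consider any CCE. By always broadcasting, a new sender $i$ would gain at least $(k-1)\Pr[s_i=0]-\mathbb E|S|$. By (3), it follows that $\Pr[s_i=0]\le2\alpha(F)/(k-1)\le1/2$. Then (1) gives $\mathbb E\,r_i\ge g/2$, and so $R^-\ge g^2/2$.

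The two cases are separated by a factor $\Omega(g/q)=\Omega(n^{(1-\gamma)/2})$. In both reductions, the separation exceeds $n^{1/2-\gamma}$ for large $n$. ∎

### 5.2 A Price Chosen by the Algorithm

A *label cover* instance is a bipartite multigraph $(X,Y,\mathcal E)$ with an alphabet $\Sigma$ and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $f$ satisfies $e=(u,v)$ if $\pi_e(f(u))=f(v)$. The *value* is the largest fraction of edges that a labeling satisfies.

**Theorem 11** (Dinur and Steurer [9, Corollary 1.4 of the arXiv version]). *For every constant $a>0$, given a label cover instance of size $n_0$ with alphabet size at most $n_0$, it is NP-hard to distinguish value $1$ from value at most $(\log n_0)^{-a}$.*

If the edges carry probability weights, replace an edge of weight $\omega$ by $\lfloor2\omega|\mathcal E|\rfloor$ parallel copies. This preserves value $1$ and at most doubles the value. We also delete isolated vertices. Taking $a=3$ and $L=\lceil\log_2n_0\rceil$, we may assume that $L\ge48$ and that No-instances have value at most $2/L^2$.

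**Lemma 12.** *From such an instance one can construct a base in polynomial time. For a Yes-instance, it has an exact cover. For a No-instance, every subfamily $S$ and every $\mu\in[0,1/4]$ satisfy*

$$\Big|\bigcup_{i\in S}N_i\Big|\le(1-\mu)\sum_{i\in S}w_i+\Big(\mu^2+\frac1{L^2}\Big)|U|.\tag{4}$$

*Proof.* Identify the labels with distinct nonzero vectors in $\mathbb F_2^\nu$, where $2^\nu\le2|\Sigma|$. For each $v\in Y$ and each ordered pair $(e,e')$ of edges at $v$, possibly equal, create $\lceil|\mathcal E|/\deg v\rceil$ *blocks*. Each block is a copy of $\mathbb F_2^\nu\times[\Lambda]$, and $U$ is their disjoint union. Write $\xi$ for the first coordinate of a point in a block.

There is a set for each pair $(u,\sigma)\in X\times\Sigma$ such that $\pi_e(\sigma)$ is defined for all edges $e$ at $u$. It is the union of the following half-blocks:

- the half $\langle\xi,\pi_e(\sigma)\rangle=0$ of each block whose first edge $e$ is at $u$;
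- the half $\langle\xi,\pi_{e'}(\sigma)\rangle=1$ of each block whose second edge $e'$ is at $u$.

Its weight is the sum of the sizes of these halves. Since $\Lambda=n_0^{O(1)}$, the construction has polynomial size. A labeling that satisfies every edge selects two complementary halves of every block, and so gives an exact cover.

Now take a No-instance and a subfamily $S$. Choose a uniformly random block, with data $(v,e,e')$. Let $\ell$ and $\ell'$ be the numbers of labels that $S$ selects at the $X$-ends of $e$ and $e'$. Given $v$, they are independent and identically distributed. Put

$$x=\frac1{|U|}\sum_{i\in S}w_i=\mathbb E\,\ell,\qquad x_1=\Pr[\ell=1],\qquad x_2=x-x_1.$$

Say that the block *agrees* if $\ell=\ell'=1$ and the two selected labels have the same projection.

We first bound the probability of agreement. Give each $u\in X$ with exactly one selected label that label. Give each $v\in Y$ the most frequent projection of these labels along its edges. Conditioned on $v$, the probability of agreement is at most the fraction of edges at $v$ that this labeling satisfies. The number of blocks at $v$ lies between $|\mathcal E|\deg v$ and $2|\mathcal E|\deg v$, so $v$ is chosen with probability at most $2\deg v/|\mathcal E|$. The probability of agreement is therefore at most twice the value, which is at most $4/L^2$.

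The block contains $h=\ell+\ell'$ selected halves. We claim that its covered fraction is at most

$$\frac h2-\frac h8\,\mathbf 1[h\ge2]+\frac14\,\mathbf 1[\text{the block agrees}].$$

This is immediate for $h\le1$, and for $h\ge3$ the expression exceeds $1$. For $h=2$, the halves cover at most $3/4$ of the block unless they are complementary, in which case the block agrees.

By conditional independence and Jensen's inequality, $\Pr[\ell=\ell'=1]\ge x_1^2$. Hence $\mathbb E[h\,\mathbf 1[h\ge2]]\ge2x_2+2x_1^2$. The covered fraction of $U$ is thus at most

$$x-\frac{x_2+x_1^2}4+\frac1{L^2}.$$

Finally, $x_2/4\ge\mu x_2$ and $x_1^2/4\ge\mu x_1-\mu^2$, which gives (4). ∎

It follows that in a No-instance, a piece whose senders have a thin profit margin is mostly left uncovered. Let $\phi_j$ be the fraction of a given piece $j$ that lies in the sets of its broadcasting senders, not counting the leader.

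**Lemma 13.** *Suppose the base satisfies (4). In every CCE of either ladder, at any common price in $I$, we have $\mathbb E\,\phi_j=0$ for $j<t$ and $\mathbb E\,\phi_j\le8(j-t+1)/L$ for $j\ge t$.*

*Proof.* For $j<t$, broadcasting always loses, so (1) forces silence.

For $j\ge t$, put $\lambda=(j-t+1)/L$. Then $\lambda\ge1/L$ and $\tau/j\ge1-\lambda$. The claim is trivial if $\lambda>1/8$, so assume otherwise. Let $x$ be the total weight of the piece's broadcasting senders, divided by $|U|$. Summing (1) over the senders of the piece, and applying (4) with $\mu=2\lambda$, gives

$$(1-\lambda)\,\mathbb E\,x\le\mathbb E\,\phi_j\le(1-2\lambda)\,\mathbb E\,x+5\lambda^2.$$

Therefore $\mathbb E\,\phi_j\le\mathbb E\,x\le5\lambda$. ∎

*Proof of Theorem 4.* For the algorithm, let $K=\lceil\log_2n\rceil$ and $\delta=1/(3K)$. Compute $M(1/3+k\delta)$ for $k=0,\dots,K$. By Lemma 5, the first and last values differ by a factor of at most $3\sqrt n\le5^K$. So some grid point $\theta>1/3$ has $M(\theta-\delta)\le5M(\theta)$. At that price, Lemmas 6 and 7 give

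$$M(\theta)/8\le R^-\le R^+\le30K\,M(\theta).$$

For hardness, build the two ladders on the base of Lemma 12. They have polynomial size, so $\log n=O(L)$. They do not depend on the price, and $T$ is computable from the price. Fix any $\theta\in I$.

*The best equilibrium.* Use the leaderless ladder. For a Yes-instance, Lemma 10 gives $R^+\ge T$. For a No-instance, Lemma 13 gives

$$R^+\le\frac{30T}L+T\sum_{a\ge0}2^{-a}\sum_{b=1}^{a+1}\frac{8b}L=\frac{94T}L.$$

*The worst equilibrium.* Use the ladder with leaders. For a Yes-instance, Lemma 10 gives $R^-\le34T$.

For a No-instance, consider any CCE and the leader $i$ of a copy of rung $t+1$. By Lemma 13, its gain from always broadcasting is

$$|U|\;\mathbb E\big[(1-s_i)(t+1-\tau-\phi_t-\phi_{t+1})\big]\ \ge\ |U|\Big(\Pr[s_i=0]-\frac{24}L\Big).$$

This gain is nonpositive and $L\ge48$, so the leader broadcasts with probability at least $1/2$. By (1), $\mathbb E\,r_i\ge\tau|U|/2\ge L|U|/2$. There are $c_t/2$ such leaders, so $R^-\ge LT/4$.

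In both reductions, the two cases are separated by a factor $\Omega(L)=\Omega(\log n)$ at every price in $I$. ∎

## 6 Open Questions

Several questions remain. For independent prices, the linear program predicts throughput within an expected factor $O(n^{1/3})$. Is there a matching hardness result? Our upper bounds tolerate regret of order $1/\sqrt n$, and it would be interesting to know how the three gaps grow with larger regret.

Finally, the networks of Section 4 have both good and bad equilibria, but we have not studied which ones are actually learned. Is there a natural no-regret algorithm that favors the good ones on a broad class of networks? Theorem 3 shows that no efficient algorithm can do so on all networks unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
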